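\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\let\origendproof=\endproof
\def\endproof{\qed\origendproof}

\newcommand{\N}{\mathbb N}
\newcommand{\mc}{\mathcal}
\newcommand{\Lom}{\mc L^{\omega}_A}
\newcommand{\Ldet}{\mc L^{\mathrm{det}}_A}
\newcommand{\Lbu}{\mc L^{\mathrm{B}}_A}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Safe}{Safe}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Cdim}{Cdim}

\begin{document}
\title{Canonical Forms and Query Learning Bounds for Deterministic Nominal $\omega$-Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Canonical Forms and Learning Bounds for Nominal $\omega$-Automata}
\institute{}
\maketitle

\begin{abstract}
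Zhou used the Littlestone and consistency dimensions to bound the query complexity of nominal DFAs, and asked what happens on infinite words. We answer this question for deterministic nominal parity automata over the equality symmetry, with ultimately periodic words as examples. The direct analogue of his bound is false. Deterministic B\"uchi automata with $n$ orbits and one register require $2^{\Omega(n)}$ queries when the hypotheses are deterministic parity automata with a bounded number of registers, whatever their size. We then prove a Myhill-Nerode theorem: the language of a deterministic nominal parity automaton with $n$ orbits and dimension $k$ has a unique reduced nominal layered automaton, of width at most $n$ and dimension at most $k$. Over a fixed alphabet, the languages whose canonical automata obey these bounds are properly learnable with $(k+1)^{O(k)}\cdot O(n^3\log n)$ queries, independently of the number of priorities and the length of counterexamples. In particular, ordinary deterministic parity automata with $n$ states are learnable with $O(n^3\log n)$ queries and layered hypotheses of width at most $n$. We count queries only, and do not bound the running time or the length of membership queries.

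\keywords{Nominal automata \and $\omega$-automata \and Query learning}
\end{abstract}

\section{Introduction}

Angluin's $L^*$ algorithm learns a DFA from polynomially many equivalence and membership queries \cite{angluin}. Verification calls for two extensions of this result. Reactive systems do not terminate, so their behaviors are infinite words. They also handle identifiers from an unbounded domain, so their alphabets are infinite. Nominal automata \cite{bkl} model the second feature, and on finite words they have been learned both by adapting $L^*$ \cite{moerman} and by the method of Chase and Freitag \cite{cf}, which bounds query complexity through combinatorial dimensions. With the latter method, Zhou \cite{zhou} showed that nominal DFAs with $n$ orbits and dimension $k$ are properly learnable with $n^{O(k)}/k^k$ queries.

Zhou closes by asking for learning bounds when both features are present. Two obstacles stand in the way. His proof rests on a Myhill-Nerode theorem, and deterministic $\omega$-automata have no canonical minimal form. Moreover, the usual reduction to finite words is unavailable. It represents an $\omega$-language $L$ by $\{u\$v : uv^\omega\in L\}$, which over an infinite alphabet need not be recognized by a nominal DFA. For example, one register suffices to check that the value following each $\#$ reappears before the next $\#$. The word $(z\#a)^\omega$ has this property exactly when $a$ occurs in $z$, and a nominal DFA reading $z\#a$ cannot test this.

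We show that Zhou's bound fails on infinite words for deterministic hypotheses of bounded dimension. We then construct canonical automata for the same languages, and prove that with these as hypotheses the number of queries is almost cubic in $n$ for every fixed $k$.

\subsubsection{Organization of Paper and Summary of Results}

Section~\ref{sec:prelim} contains the definitions. We work with the equality symmetry, and examples are ultimately periodic words. A language is \emph{nominal $\omega$-regular} if a deterministic nominal parity automaton recognizes it. Let $\Ldet(n,k)$ consist of the languages over $A$ that have such an automaton with at most $n$ orbits and dimension at most $k$. Define $\Lbu(n,k)$ likewise for B\"uchi acceptance, and let $\Ldet(\infty,k)=\bigcup_n\Ldet(n,k)$.

Section~\ref{sec:lower} proves the lower bound.

\begin{theorem}\label{thm:lower}
Let $A=\{0,1\}\times\N$. There is a constant $c$ such that for all $n,h\geq1$, the (EQ+MQ)-query complexity of $\Lbu(n,1)$ with queries from $\Ldet(\infty,h)$ is at least $2^{\lfloor n/(ch^3)\rfloor}$.
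\end{theorem}

Section~\ref{sec:canonical} introduces a nominal version of the layered automata of Casares, L\"oding, and Walukiewicz \cite{clw}. The states of such an automaton form a forest, and its \emph{width} is the number of orbits of leaves.

\begin{theorem}[Myhill-Nerode for nominal $\omega$-regular languages]\label{thm:mn}
Every nominal $\omega$-regular language $L$ is recognized by a reduced nominal layered automaton $T_L$, which is unique up to isomorphism. Among the nominal layered automata recognizing $L$, it has both the least width and the least dimension. If $L\in\Ldet(n,k)$, then $T_L$ has width at most $n$ and dimension at most $k$.
\end{theorem}

Let $\Lom(n,k)$ be the class of nominal $\omega$-regular languages $L$ such that $T_L$ has width at most $n$ and dimension at most $k$. Thus $\Ldet(n,k)\subseteq\Lom(n,k)$. Section~\ref{sec:learning} proves that the larger class is properly learnable.

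\begin{theorem}\label{thm:upper}
For a fixed orbit-finite alphabet $A$ and $n\geq2$, the (EQ+MQ)-query complexity of $\Lom(n,k)$ with queries from $\Lom(n,k)$ is at most
\[
(k+1)^{O(k)}\cdot O(n^3\log n).
\]
For a finite alphabet with $\ell$ letters and $k=0$, it is $O(\ell n^3\log(\ell n))$.
\end{theorem}

We finish with a link to advice automata, the other model studied in \cite{zhou}. Over alphabets $\Sigma\times\N$, our hypotheses can be represented on ultimately periodic words by deterministic automata of dimension at most $2k$ that read one fixed binary advice string (Proposition~\ref{prop:advice}). For fixed $k$ they have polynomially many orbits, so advice circumvents Theorem~\ref{thm:lower}.

\subsubsection{Discussion \& Related Work}

Ciancia and Sammartino \cite{cs} studied deterministic nominal Muller automata, proved that their languages are determined by ultimately periodic words, and suggested looking for canonical representatives. Frank et al.\ \cite{frank} gave the first active learning method for data languages of infinite words. It applies to a different model, B\"uchi automata with explicit name allocation.

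To our knowledge, Theorem~\ref{thm:upper} is new even for finite alphabets. There, weak deterministic automata are learnable in polynomial time \cite{mp}. The bounds of \cite{af,cf} for general $\omega$-regular languages are in terms of canonical families of DFAs, which can be exponentially larger than a deterministic parity automaton (see \cite{clw}). The polynomial algorithm of \cite{mo} uses additional queries about the structure of the target automaton. Our bound has the same order, $n^3\log n$, as the bound of Chase and Freitag for DFAs. Like theirs and Zhou's, it gives no guarantee on running time.

Layered automata over finite alphabets, and their canonical minimal form, are due to \cite{clw}, which extends work on co-B\"uchi automata by Abu Radi and Kupferman \cite{ak} and by L\"oding and Walukiewicz \cite{lw}. The latter paper also gives polynomial characteristic samples for passive learning in the co-B\"uchi case. Our reduction steps are equivariant versions of the minimization steps of \cite{clw}, and our generic loops play a role similar to their central sequences. We prove what we need about layered automata directly. The main new ingredients are Lemma~\ref{lem:local}, which controls the data values that a layered automaton may guess, and Lemma~\ref{lem:separate}, which separates two leaves by three examples against all competing automata at once.

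\section{Preliminaries}\label{sec:prelim}

\subsection{Query learning}

We use the model of \cite{cf,zhou}. A \emph{concept} is a $\{0,1\}$-valued function on an instance space. Given classes of concepts $\mc C\subseteq\mc H$, the learner must identify an unknown target in $\mc C$. A \emph{membership query} (MQ) asks for the value of the target on an instance. An \emph{equivalence query} (EQ) proposes some $H\in\mc H$. It succeeds if $H$ is the target, and otherwise returns an instance on which $H$ is wrong. The \emph{(EQ+MQ)-query complexity of $\mc C$ with queries from $\mc H$} is the least number of queries with which a learner can guarantee success. Learning is \emph{proper} if $\mc H=\mc C$.

The \emph{consistency dimension} $\Cdim(\mc C)$ is the least $c$ such that for every concept $L\notin\mc C$ there is a set of at most $c$ instances on which no member of $\mc C$ agrees with $L$. About the \emph{Littlestone dimension} we need only that $\Ldim(\mc C)\leq\log_2|\mc C|$.

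\begin{theorem}[{\cite[Theorem 2.24]{cf}}]\label{thm:cf}
The (EQ+MQ)-query complexity of $\mc C$ with queries from $\mc C$ is $O(\Cdim(\mc C)\Ldim(\mc C))$.
\end{theorem}

For finite classes, bounds of this kind go back to Hellerstein et al.\ \cite{hprw}.

\subsection{Nominal parity automata}

We call the elements of $\N$ \emph{atoms}, and refer to \cite{bkl} for background. In a set with an action of $\Sym(\N)$, a set $S\subseteq\N$ \emph{supports} $x$ if every permutation fixing $S$ pointwise fixes $x$. The set is \emph{nominal} if each element $x$ has a finite support, and there is then a least finite one, $\supp(x)$. Its \emph{dimension} is the largest size of a least support. Maps commuting with the action are \emph{equivariant}. A finite product of orbit-finite nominal sets is orbit-finite.

The letter $S$ always denotes a finite set of atoms. We use the following standard facts without further comment.
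\begin{itemize}
\item Equivariant maps do not enlarge supports, and $\supp(\pi x)=\pi(\supp(x))$.
\item Permutations that agree on $\supp(x)$ act equally on $x$. Hence two elements of an orbit are related by a permutation of finite order, which can be taken in $\Sym(S)$ if $S$ supports both.
\item If $S$ supports $x$ and $|S|\geq|\supp(x)|+|\supp(y)|$, then some permutation $\pi$ fixes $x$ and makes $\pi y$ supported by $S$.
\item An orbit of dimension at most $k$ has at most $\max(1,|S|)^k$ elements supported by $S$.
\end{itemize}

Fix a nonempty nominal alphabet $A$ with $\ell$ orbits and dimension $p$. Let $A_S$ be the finite set of letters supported by $S$. An \emph{$S$-word} is a word over $A_S$. The next lemma is a form of an observation of Kaminski and Francez \cite{kf}.

\begin{lemma}\label{lem:few}
Let $X$ be a nominal set of dimension at most $r$ with an equivariant partial transition map $X\times A\to X$. Suppose that $S$ supports $x\in X$ and $|S|\geq r+p$. If a word leads from $x$ to $y$, then an $S$-word of the same length leads from $x$ into the orbit of $y$.
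\end{lemma}

\begin{proof}
Suppose that an $S$-word has led to $\pi x'$, where $x'$ is the corresponding point of the original path, and that the original path continues with $a$. Since $S$ supports $\pi x'$, some $\sigma$ fixes $\pi x'$ and satisfies $\sigma\pi a\in A_S$. This letter leads to $\sigma\pi(x'\cdot a)$.
\end{proof}

A \emph{deterministic nominal parity automaton} has an orbit-finite nominal set $Q$ of states, an initial state with empty support, an equivariant transition function $Q\times A\to Q$, and a positive integer \emph{priority} for each orbit of $Q$. It accepts an infinite word if the least priority visited infinitely often is even. It is a \emph{B\"uchi automaton} if all priorities are $2$ (accepting) or $3$.

Nominal $\omega$-regular languages are closed under Boolean combinations. Indeed, the product of several automata emits tuples of priorities from a finite set, and any Boolean combination of their acceptance conditions can be checked by a finite deterministic parity automaton reading these tuples.

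A \emph{lasso} is a word $uv^\omega$ with $v$ nonempty. An automaton that accepts some word accepts a lasso. To see this, take a nonempty segment $v$ of the accepting run that leads from a state $q$ to a state $\pi q$ and has even least priority. If $\pi$ has order $r$, then
\begin{equation}\label{eq:close}
v\,\pi(v)\cdots\pi^{r-1}(v)
\end{equation}
leads from $q$ back to $q$ with the same priorities. By Boolean closure, distinct nominal $\omega$-regular languages therefore differ on a lasso (cf.\ \cite{cs}). Our instance space is the set of lassos, and we identify languages with the corresponding concepts.

\section{Learning with Deterministic Hypotheses}\label{sec:lower}

\subsection{Overview of the hard language}

Let $A=\{0,1\}\times\N$ and $b\geq2$. Cut an infinite word into blocks, numbered from $0$, each consisting of three parts of $b$ letters.
\begin{enumerate}
\item Let $a_1,\ldots,a_b$ be the atoms of the first part.
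\item The \emph{index} $i$ of the block is the first position of the second part whose bit is $1$, or $b$ if there is none.
\item The \emph{output} $j$ of the block is the first position of the third part whose atom is $a_i$, or $b$ if there is none.
\end{enumerate}
Write $i_t$ and $j_t$ for the index and output of block $t$. There is a \emph{break} at $t$ if $j_t\neq i_{t+1}$. Let $J_b$ be the language of words with infinitely many breaks. It is nominal $\omega$-regular, since an automaton can store $a_1,\ldots,a_b$. We show that $J_b$ needs $b$ registers, although a random automaton with one register classifies any given word correctly with high probability.

\begin{lemma}\label{lem:registers}
No deterministic nominal parity automaton of dimension less than $b$ recognizes $J_b$.
\end{lemma}

\begin{proof}
Given such an automaton, a state $q$, and a number $j\leq b$, construct a block as follows. Take $a_1,\ldots,a_b$ distinct and outside $\supp(q)$. Let $i$ be least such that $a_i$ is outside the support of the state reached after the first part. In the second part use one new atom throughout, with bit $1$ at position $i$. All other bits of the block are $0$. In the third part put $a_i$ at position $j$ and distinct new atoms elsewhere.

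The third part consists of $b$ distinct atoms outside the support of the state in which it begins, and all such tuples are related by permutations fixing that state. Hence the index $i$ and the orbits of all states visited in the block depend only on the orbit of $q$, and not on $j$. Concatenating such blocks, we obtain fixed sequences of indices $i_t$ and of priorities, while the outputs $j_t$ can be chosen freely. The choices $j_t=i_{t+1}$ for all $t$, and $j_t\neq i_{t+1}$ for all $t$, give two words that the automaton classifies alike. Only the second is in $J_b$.
\end{proof}

\begin{lemma}\label{lem:random}
For $R\geq1$ there are deterministic nominal B\"uchi automata $M_r$, indexed by $r\in\{1,\ldots,b\}^R$, with $O(Rb^2)$ orbits and dimension $1$, such that for every word $w$ and uniformly random $r$,
\[
\Pr[M_r\text{ disagrees with }J_b\text{ on }w]\leq(1-1/b)^R.
\]
\end{lemma}

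\begin{proof}
The automaton enters block $t$ with a guess $g_t$ for its index, starting with $g_0=r_0$. It stores the atom at position $g_t$ of the first part, and learns in the second part whether $g_t=i_t$. If so, it computes $j_t$ and sets $g_{t+1}=j_t$. Otherwise it sets $g_{t+1}=r_{(t+1)\bmod R}$. It visits an accepting state whenever a correct guess is followed by an incorrect one. A state records $t\bmod R$, the position in the block, one number up to $b$, a constant number of flags, and at most one atom. This gives $O(Rb^2)$ orbits.

Every accepting visit reveals a break, so $M_r$ accepts only words of $J_b$. Let $w\in J_b$. After a correct guess, the guesses stay correct until the next break, which causes an accepting visit. So if $M_r$ rejects $w$, then almost all guesses are incorrect, and $r_{t\bmod R}\neq i_t$ for all large $t$. For each residue $s$ modulo $R$, fix a value that $i_t$ takes for infinitely many $t\equiv s$. Then every $r_s$ must avoid its value, which has probability $(1-1/b)^R$.
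\end{proof}

\subsection{Lower bound for deterministic hypotheses}

We conclude with a standard adversary argument (cf.\ \cite{hprw}).

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $b=h+1$, $s=\lfloor n/(ch^3)\rfloor$, and $R=bs$. We may assume $s\geq1$. For a large enough constant $c$, every $M_r$ has at most $n$ orbits. The error probability in Lemma~\ref{lem:random} is less than $2^{-s}$.

The oracle answers membership queries according to $J_b$. It answers an equivalence query with a lasso on which the hypothesis differs from $J_b$, which exists by Lemma~\ref{lem:registers}. After at most $2^s$ queries, the union bound gives an $M_r$ that agrees with $J_b$ on all lassos used so far. All answers were valid for this target, and the learner has not succeeded.
\end{proof}

\section{Canonical Automata for Nominal $\omega$-Regular Languages}\label{sec:canonical}

\subsection{Overview of nominal layered automata}

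\begin{definition}[Nominal Layered Automaton]
A \emph{nominal layered automaton} $T$ consists of
\begin{itemize}
\item disjoint orbit-finite nominal sets $Q_1,\ldots,Q_d$ (the \emph{layers});
\item equivariant partial transition maps $Q_j\times A\to Q_j$, written $q\cdot a$, the first of which is total;
\item an initial state in $Q_1$ with empty support, from which all of $Q_1$ is reachable; and
\item equivariant \emph{parent maps} $\pa:Q_{j+1}\to Q_j$ such that whenever $q\cdot a$ is defined, $\pa(q)\cdot a$ is defined and equals $\pa(q\cdot a)$.
\end{itemize}
A \emph{leaf} is a state without children. The \emph{width} of $T$ is the number of orbits of leaves, and its \emph{dimension} is that of $Q_1\cup\cdots\cup Q_d$.
\end{definition}

We usually omit the word ``nominal''. States with the same parent are \emph{siblings}. A state counts among its own ancestors and descendants, and its \emph{root} is its ancestor in $Q_1$. An \emph{$S$-state}, \emph{$S$-child}, or \emph{$S$-leaf} is one supported by $S$. Let $\Safe(q)$ be the set of finite words $z$ for which $q\cdot z$ is defined. All other words \emph{kill} $q$. A \emph{loop} at $q$ is a nonempty word $x$ with $q\cdot x=q$.

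A \emph{run} in layer $j$ on $w=a_1a_2\cdots$ is a sequence $(q_t)_{t\geq t_0}$ in $Q_j$, starting at any time $t_0$, such that $q_{t+1}=q_t\cdot a_{t+1}$ and $a_1\cdots a_t$ leads from the initial state to the root of $q_t$. A \emph{lift} of it is a run $(q'_t)$ in layer $j+1$ with $\pa(q'_t)=q_t$ for all large $t$. An \emph{$S$-run} is a run consisting of $S$-states, and it is \emph{$S$-maximal} if no $S$-run is a lift of it. Write $\ev(j)=1$ for even $j$ and $\ev(j)=0$ for odd $j$.

\begin{definition}[Recognition]
The automaton $T$ is \emph{correct for $L$ on $S$} if $L(w)=\ev(j)$ whenever $w$ is a lasso over $A_S$ with an $S$-maximal run in layer $j$. It \emph{recognizes} $L$ if it is correct for $L$ on all finite $S$ of sufficiently large cardinality.
\end{definition}

Without atoms, this is the model of consistent layered automata of \cite{clw}, with acceptance described by runs. Every lasso over $A_S$ has an $S$-maximal run, obtained by lifting its run in layer $1$ for as long as possible. So $T$ recognizes at most one language $L$. For the same reason, if $u$ and $u'$ lead to the same state of $Q_1$, then $L(uw)=L(u'w)$ for all lassos $w$. We call $w\mapsto L(uw)$ the \emph{residual} of that state.

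\begin{remark}\label{rem:loop}
We use correctness mostly in the following form. Let $T$ be correct for $L$ on $S$, let $q$ be an $S$-state in layer $j$, and let $u,x$ be $S$-words. If $u$ leads to the root of $q$, and $x$ is a loop at $q$ killing every $S$-child of $q$, then $L(ux^\omega)=\ev(j)$.
\end{remark}

\begin{example}\label{ex:dpa}
Take a deterministic nominal parity automaton with reachable state set $Q$ and largest priority $d$. Let each of $Q_1,\ldots,Q_d$ be a copy of $Q$, with identities as parent maps, and keep in $Q_j$ the transitions leaving states of priority at least $j$. The layer of an $S$-maximal run is the least priority visited infinitely often. Hence every language in $\Ldet(n,k)$ is recognized by a layered automaton of width at most $n$ and dimension at most $k$.
\end{example}

In general a lift may hold atoms that never occur in the input, so shrinking $S$ can make new runs maximal. The following lemma shows that these runs still give the right answer, down to a size that depends only on the dimension.

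\begin{lemma}\label{lem:local}
If $T$ has dimension at most $k$ and recognizes $L$, then $T$ is correct for $L$ on every $S$ with $|S|\geq2k$.
\end{lemma}

\begin{proof}
Consider an $S$-maximal run in layer $j$ on a lasso $w$ over $A_S$. As there are finitely many $S$-states, we can write $w=uv^\omega$, where the run is in a state $q$ after $u$ and $v$ is a loop at $q$. Every $S$-child of $q$ is killed by a power of $v$.

Among the descendants of $q$ that no power of $v$ kills, choose $q^*$ in the highest possible layer. The states $q^*\cdot v^i$ share this property, and all are supported by the finite set $S\cup\supp(q^*)$. So we may assume that a power of $v$ fixes $q^*$. Put $E=\supp(q^*)\setminus S$. Choose $S'\supseteq S$ disjoint from $E$ and so large that $T$ is correct on $S'$ and on $S''=S'\cup E$. After replacing $v$ by a power, $v$ fixes $q^*$, kills every $S$-child of $q$, and kills every $S''$-child of $q^*$.

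Let $c$ be an $S'$-child of $q$. Since $|S|\geq2k$, some $\sigma\in\Sym(S')$ fixes $\supp(q^*)$ pointwise and maps $\supp(c)$ into $S$. It fixes $q^*$ and $q$, so $\sigma c$ is an $S$-child of $q$. Therefore $\sigma^{-1}v$ is an $S'$-word that fixes $q^*$ and kills $c$. Loops at $q$ over $A_{S'}$ send the surviving $S'$-children of $q$ to $S'$-children of $q$. Treating the survivors one after another, we obtain an $S'$-word $y$ that fixes $q^*$ and kills them all.

Let $w'=u(vy)^\omega$. Remark~\ref{rem:loop} for $q^*$ and $S''$ gives $L(w)=L(w')$. The same remark for $q$ and $S'$ gives $L(w')=\ev(j)$.
\end{proof}

\subsection{Reduced automata}

\begin{definition}[Reduced Automaton]
A layered automaton recognizing a language is \emph{reduced} if the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item Distinct states of $Q_1$ have distinct residuals.
\item Outside layer $1$, every state and every transition lies on a cycle.
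\item Distinct siblings $q,q'$ satisfy $\Safe(q)\neq\Safe(q')$.
\item For all siblings $q,q'$, some $z\in\Safe(q)$ kills $q'$ or satisfies $q'\cdot z=q\cdot z$.
\item Every state $q$ in a layer $j\geq3$ is killed by a word in $\Safe(\pa(q))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:restrict}
Let $T$ have dimension at most $K$, and let $|S|\geq2K+p$.
\begin{enumerate}[(a)]
\item Every $S$-state of $Q_1$ is reached by an $S$-word, and every $S$-state is an ancestor of an $S$-leaf.
\item If $T$ is reduced, then for $S$-states the witnesses to (R3)--(R5) can be chosen to be $S$-words.
\item If $T$ is reduced and $q$ is an $S$-state outside layer $1$, then every $S$-word in $\Safe(q)$ is a prefix of a loop at $q$ over $A_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), reach the orbit of the state by Lemma~\ref{lem:few} and apply an element of $\Sym(S)$ to the word. Also, an $S$-state that has a child has an $S$-child. For (b), apply Lemma~\ref{lem:few} to pairs of states, with an extra value for a state that has been killed. For (c), let $z$ be the given word. By (R2) and Lemma~\ref{lem:few}, it extends to a nonempty $S$-word $v$ with $q\cdot v=\pi q$ for some $\pi\in\Sym(S)$. Now use \eqref{eq:close}.
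\end{proof}

\begin{proposition}\label{prop:exists}
Every nominal $\omega$-regular language $L$ is recognized by a reduced layered automaton.
\end{proposition}

\begin{proof}
By Example~\ref{ex:dpa}, some layered automaton recognizes $L$. Let $K$ be its dimension, and fix $S_0$ of size $2K+p$. Among the automata of dimension at most $K$ recognizing $L$, choose $T$ with the least total number of states and transitions supported by $S_0$.

If one of (R1)--(R5) fails, we will either delete a nonempty equivariant set of states or transitions, or take a proper equivariant quotient of a layer. Neither raises the dimension. Both lower the count, because every orbit of transitions or of pairs of states has a member supported by $S_0$, and every class supported by $S_0$ contains an $S_0$-state. It therefore suffices to check that the new automaton is correct on large $S$.

\smallskip\noindent\textbf{(R1).} Merge the states of $Q_1$ that have equal residuals. Consider an $S$-maximal run of the new automaton on $uw$, starting after $u$. Its first state is an old $S$-state $q$, or is a class containing one. Take an $S$-word $u'$ leading to the old root of $q$. Then $L(u'w)=L(uw)$. The old run from $q$ on $u'w$ is $S$-maximal, since a lift would give a lift in the new automaton. So the layer has the right parity.

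\smallskip\noindent\textbf{(R2).} Outside layer $1$, delete all states and transitions that lie on no cycle. Parent maps send cycles to cycles, so the result is a layered automaton. An $S$-run on a lasso is eventually periodic, so it loses at most a prefix.

\smallskip\noindent\textbf{(R3).} In a layer $j$ where (R3) fails, merge siblings with equal safe sets. This equivalence is compatible with transitions. The new $S$-runs in layer $j$ are exactly the images of the old ones. Hence maximality in other layers is unchanged, and a new $S$-maximal run in layer $j$ is the image of an old $S$-maximal run.

\smallskip
For $q$ outside layer $1$, let the \emph{component} of $q$ be the set of states reachable from the orbit of $q$. By (R2), the components partition each such layer into equivariant sets with no transitions between them.

\smallskip\noindent\textbf{(R4).} Suppose that (R4) fails for $q,q'$, with components $C,C'$. For every $z\in\Safe(q)$, the states $q\cdot z$ and $q'\cdot z$ are then distinct siblings, and $\Safe(q\cdot z)\subsetneq\Safe(q'\cdot z)$ by (R3). So every state of $C$ has a sibling in $C'$ with a strictly larger safe set. If $C=C'$, repeating this step eventually gives $\Safe(c)\subsetneq\Safe(\pi c)=\pi\Safe(c)$ for some $c$ and $\pi$. That is impossible, since $\pi$ can be chosen of finite order.

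Thus $C\neq C'$. Delete $C$ and its descendants. For an $S$-state of $C$, the sibling in $C'$ can be chosen to be an $S$-state. So an $S$-run with a lift to an $S$-run in $C$ also has one in $C'$, and no new run becomes $S$-maximal.

\smallskip\noindent\textbf{(R5).} Suppose that $\Safe(q)=\Safe(\pa(q))$ for some $q$ in layer $j\geq3$. Let $C$ and $B$ be the components of $q$ and $\pa(q)$. Every $S$-state of $B$ has an $S$-child in $C$ with the same safe set, so every $S$-run in $B$ lifts to an $S$-run in $C$. Let $U$ be the set of proper descendants of states of $C$. Delete all descendants of $B$ outside $U$, including $B$, and move $U$ down by two layers. A child of a state of $C$ receives its old ancestor in layer $j-2$ as its new parent.

A new $S$-maximal run in $U$ was $S$-maximal two layers higher. Any other new $S$-maximal run was already $S$-maximal, unless it lies in layer $j-2$ and lifted to an $S$-run in $B$. In that case it lifted further to an $S$-run in $C$. This last run was $S$-maximal, since a lift of it would lie in $U$ and be a lift in the new automaton. As $\ev(j)=\ev(j-2)$, the new automaton is correct.
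\end{proof}

\subsection{Separating two leaves}\label{sec:probes}

For DFAs, two examples show that two access words must lead to different states. We need a similar statement for leaves, which are identified by loops as well as by access words. A loop in one automaton need not be a loop in another, and the examples must be chosen before the competing automaton is known. We therefore choose them in the joint transition semigroup of all competitors.

Throughout this subsection, $T$ is a reduced automaton recognizing $L$, and $\mc F$ is a finite family of layered automata that contains $T$. Each member recognizes some language and has dimension at most $K$. Fix $S$ with $|S|\geq2K+p$. By Lemma~\ref{lem:local}, every member is correct on $S$ for its language.

For finite $S$-words, write $x\approx y$ if $x$ and $y$ induce the same partial map on the $S$-states of every member of $\mc F$. This is a congruence of finite index, and it is invariant under $\Sym(S)$. For an $S$-state $q$ of $T$ outside layer $1$, the classes of the loops at $q$ over $A_S$ form a finite semigroup $M_q$, which is nonempty by Lemma~\ref{lem:restrict}(c). Recall that a finite semigroup $M$ has a least nonempty two-sided ideal, that each element has an idempotent power, and that $eMe$ is a group with identity $e$ for each idempotent $e$ in the least ideal.

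\begin{definition}[Generic Loop]
A loop at $q$ over $A_S$ is \emph{generic for $q$} if its class is an idempotent in the least ideal of $M_q$.
\end{definition}

\begin{lemma}\label{lem:generic}
Let $x$ be generic for $q$.
\begin{enumerate}[(a)]
\item The word $x$ kills every $S$-child of $q$. Every sibling of $q$ supported by $S$ is killed by $x$ or sent to $q$.
\item Every $S$-word $z\in\Safe(q)$ is a prefix of a generic loop $y$ for $q$ that fixes the same $S$-states as $x$ in every member of $\mc F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ consist of $q$ and those of its children and siblings that $S$ supports. Every loop $v$ at $q$ over $A_S$ satisfies $q\in X\cdot v\subseteq X$. Choose $v$ with $|X\cdot v|$ least. If $X\cdot v$ contained some $c\neq q$, then (R4) or (R5), with Lemma~\ref{lem:restrict}, would give a loop that kills $c$ or sends it to $q$. This contradicts minimality. So the classes of the loops $v$ with $X\cdot v=\{q\}$ form a nonempty set. This set is an ideal of $M_q$, and hence contains the class of $x$.

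(b) Extend $z$ to a loop $v$ over $A_S$. Choose $r$ such that $(vx)^r$ and $(xvx)^r$ are both idempotent modulo $\approx$, and put $y=(vx)^r$. Then $y$ is generic and $yx\approx y$. Moreover $xy\approx(xvx)^r\approx x$, because the only idempotent of a group is its identity. These two relations imply that $x$ and $y$ have the same fixed points.
\end{proof}

\begin{definition}[Probe]
Let $q$ be an $S$-leaf of $T$, with ancestors $q_1,\ldots,q_j=q$ in layers $1,\ldots,j$. A \emph{probe} for $q$ is a tuple $(u;x_2,\ldots,x_j)$ of $S$-words such that $u$ leads to $q_1$, each $x_i$ is generic for $q_i$, and
\[
ux_i\approx u\quad(2\leq i\leq j),\qquad x_ix_{i+1}\approx x_i\quad(2\leq i<j).
\]
An $S$-leaf $\lambda$ of a member of $\mc F$ \emph{matches} the probe if $u$ leads to the root of $\lambda$ and, for each $i$, some ancestor of $\lambda$ is fixed by $x_i$ and has no $S$-child fixed by $x_i$.
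\end{definition}

If $P$ is a probe for $q$ and $\pi\in\Sym(S)$, then $\pi P$ is a probe for $\pi q$. If $\lambda$ matches $P$, then $\pi\lambda$ matches $\pi P$.

\begin{lemma}\label{lem:probe}
Every $S$-leaf of $T$ has a probe, and every probe is matched by a leaf in each member of $\mc F$.
\end{lemma}

\begin{proof}
Let $u_0$ be an $S$-word leading to $q_1$. If $j=1$, take $u=u_0$. Otherwise choose $x_j$ generic for $q_j$. Given $x_{i+1}$, which is also a loop at $q_i$, let $x_i$ be an idempotent power of $xx_{i+1}$, where $x$ is any generic loop for $q_i$. Then $x_i$ is generic and $x_ix_{i+1}\approx x_i$. Put $u=u_0x_2$. The relations $ux_i\approx u$ follow by induction on $i$.

In a member of $\mc F$, start at the state reached by $u$. For $i=2,\ldots,j$ in turn, move to $S$-children fixed by $x_i$ for as long as possible. The state at which stage $i$ begins is fixed by $x_i$, because $ux_2\approx u$ and $x_{i-1}x_i\approx x_{i-1}$. So stage $i$ ends at a state with the required property. Any $S$-leaf descending from the final state matches the probe.
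\end{proof}

\begin{lemma}\label{lem:separate}
Let $P,P'$ be probes for distinct leaves of $T$. There is a set $W(P,P')$ of at most three lassos such that, if the language of $T'\in\mc F$ agrees with $L$ on $W(P,P')$, then no leaf of $T'$ matches both probes.
\end{lemma}

\begin{proof}
Write $P=(u;x_2,\ldots)$ and $P'=(u';x_2',\ldots)$. Neither leaf is an ancestor of the other, so there is a least layer $i$ in which their ancestors $q_i,q'_i$ differ.

\smallskip\noindent\textbf{Case 1:} $i=1$. By (R1), there is a lasso $w$ with $L(uw)\neq L(u'w)$. Take these two lassos. If a leaf of $T'$ matches both probes, then $u$ and $u'$ lead to the same state of $T'$, so $T'$ classifies the two lassos alike.

\smallskip\noindent\textbf{Case 2:} $i\geq2$. The states $q_i,q_i'$ are siblings. By (R3) and Lemma~\ref{lem:restrict}, after exchanging the probes if necessary, some $S$-word $z\in\Safe(q_i)$ kills $q_i'$. Apply Lemma~\ref{lem:generic}(b) to $x_i$ and $z$ to obtain $y$. Put $x'=x_i'$, and let $W(P,P')$ consist of
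\[
w_1=uy^\omega,\qquad w_2=u'(x')^\omega,\qquad w_3=u(x'y)^\omega .
\]
Lemma~\ref{lem:generic}(a) and Remark~\ref{rem:loop} give $L(w_1)=L(w_2)=\ev(i)$. The word $x'y$ is a loop at the common parent of $q_i$ and $q_i'$. It kills every $S$-child of this parent, since $x'$ sends all survivors to $q_i'$, which $y$ kills. Hence $L(w_3)=\ev(i-1)$.

Suppose that $T'$ recognizes $L'$ and has a leaf $\lambda$ matching both probes. Then $u$ and $u'$ both lead to the root of $\lambda$. By the choice of $y$, some ancestor $t$ of $\lambda$ is fixed by $y$ and has no $S$-child fixed by $y$. Since $yy\approx y$, the image of a surviving $S$-child would be such a fixed child. So $y$ kills all $S$-children of $t$. Likewise, $x'$ fixes an ancestor $t'$ of $\lambda$ and kills all its $S$-children.

One of $t,t'$ is an ancestor of the other. Call it $t^*$. It is fixed by both $x'$ and $y$, and one of these words kills all its $S$-children. Thus $x'y$ kills them as well. By Remark~\ref{rem:loop}, $L'(w_3)$ equals $L'(w_1)$ if $t^*=t$, and equals $L'(w_2)$ if $t^*=t'$. In either case $L'$ disagrees with $L$ on $W(P,P')$.
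\end{proof}

\subsection{Minimality and uniqueness}

We now show that large dimension and large width have small witnesses. The first proof combines Lemma~\ref{lem:separate} with Zhou's transposition argument for nominal DFAs \cite{zhou}. In both propositions, $T$ is a reduced automaton recognizing $L$, and $\mc T$ is a finite family of layered automata of dimension at most $k$, each recognizing some language. We apply Section~\ref{sec:probes} with $\mc F=\mc T\cup\{T\}$.

\begin{proposition}\label{prop:dimension}
If $T$ has dimension greater than $k$, then there is a set of at most $3(k+1)$ lassos on which no member of $\mc T$ agrees with $L$.
\end{proposition}

\begin{proof}
Parent maps do not enlarge supports, so $T$ has a leaf $q$ with $|\supp(q)|>k$. Take a large $S\supseteq\supp(q)$ and a probe $P$ for $q$. Choose disjoint transpositions $\tau_0,\ldots,\tau_k\in\Sym(S)$, each exchanging an atom of $\supp(q)$ with an atom outside it. Then $\tau_iq\neq q$, and we take the union of the sets $W(P,\tau_iP)$.

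Suppose that $T'\in\mc T$ agrees with $L$ on this union, and let $\lambda$ be a leaf of $T'$ matching $P$. As $\tau_i\lambda$ matches $\tau_iP$, Lemma~\ref{lem:separate} gives $\tau_i\lambda\neq\lambda$ for every $i$. So $\supp(\lambda)$ meets $k+1$ disjoint pairs, a contradiction.
\end{proof}

\begin{proposition}\label{prop:width}
Suppose that $T$ has dimension at most $k$ and width greater than $n$, and that all members of $\mc T$ have width at most $n$. Then there is a set of at most $3\binom{n+1}{2}(2k+p)!$ lassos on which no member of $\mc T$ agrees with $L$.
\end{proposition}

\begin{proof}
Here we may take $|S|=2k+p$. Choose $S$-leaves $q_0,\ldots,q_n$ of $T$ in distinct orbits, with probes $P_0,\ldots,P_n$. Take the union of the sets $W(\pi P_i,P_j)$ over all $i<j$ and $\pi\in\Sym(S)$.

Let $T'\in\mc T$, and let $\lambda_i$ be a leaf of $T'$ matching $P_i$. Two of these $n+1$ leaves lie in one orbit. As $S$ supports both, $\pi\lambda_i=\lambda_j$ for some $i<j$ and $\pi\in\Sym(S)$. This leaf matches $\pi P_i$ and $P_j$, so $T'$ disagrees with $L$ on $W(\pi P_i,P_j)$.
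\end{proof}

\begin{proof}[of Theorem~\ref{thm:mn}]
A reduced automaton $T$ for $L$ exists by Proposition~\ref{prop:exists}. Let $T'$ recognize $L$ and have width $n$ and dimension $k$. With $\mc T=\{T'\}$, Proposition~\ref{prop:dimension} shows that $T$ has dimension at most $k$, and Proposition~\ref{prop:width} then shows that it has width at most $n$. The claim about $\Ldet(n,k)$ follows from Example~\ref{ex:dpa}.

Suppose that $T'$ is also reduced. By (R1), both first layers are isomorphic to the automaton of residuals of $L$. Assume that the layers below $j\geq2$ have been identified, and let $q$ be a state of $T$ in layer $j$. Take $\mc F=\{T,T'\}$, a large $S$ supporting $q$, an $S$-word $u$ leading to the root of $q$, and a generic loop $x$ for $q$.

We have $L(ux^\omega)=\ev(j)$, so by Remark~\ref{rem:loop} some $S$-child of $\pa(q)$ in $T'$ survives $x$. Its image $q'$ is fixed by $x$. By Lemma~\ref{lem:generic}(b), every $S$-word in $\Safe(q)$ is in $\Safe(q')$. Lemma~\ref{lem:few}, applied to pairs, gives $\Safe(q)\subseteq\Safe(q')$. Exchanging $T$ and $T'$, we find an $S$-child $q''$ of $\pa(q)$ in $T$ with $\Safe(q')\subseteq\Safe(q'')$. It survives $x$, so $q''\cdot x=q$ by Lemma~\ref{lem:generic}(a). Hence
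\[
\Safe(q')=\Safe(q'\cdot x)\subseteq\Safe(q''\cdot x)=\Safe(q).
\]
Thus each state in layer $j$ of either automaton has a partner in the other with the same parent and the same safe set. The partner is unique by (R3). The resulting bijection is therefore equivariant and respects transitions.
\end{proof}

\section{Learning Nominal $\omega$-Regular Languages}\label{sec:learning}

\subsection{Littlestone dimension}

Put $m=2k+p+1$ and $D=\ell nm^{k+p}$.

\begin{proposition}\label{prop:ldim}
If $L\in\Lom(n,k)$, then $T_L$ has at most $D+2$ nonempty layers and can be described by $O(D\log(2D))$ bits. Consequently $\Lom(n,k)$ is finite and has Littlestone dimension $O(D\log(2D))$.
\end{proposition}

\begin{proof}
Fix $S$ of size $m$. There are at most $D$ pairs $(\lambda,a)$ consisting of an $S$-leaf of $T_L$ and a letter of $A_S$. Let $h(\lambda,a)$ be the highest layer in which the ancestor of $\lambda$ has a transition on $a$. If a layer $j\geq3$ is nonempty, then (R5) and Lemma~\ref{lem:restrict} give an $S$-state in it and a letter of $A_S$ that kills this state but not its parent. So $j-1$ is a value of $h$, which bounds the number of layers by $D+2$.

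List the $S$-leaves in depth-first order, and record the following:
\begin{itemize}
\item the layer of each leaf, and the highest layer in which it shares an ancestor with the next leaf, or $0$ if there is none;
\item for each pair $(\lambda,a)$, the value $h(\lambda,a)$ and a leaf descending from the target of the corresponding transition;
\item a leaf descending from the initial state; and
\item the action of two fixed generators of $\Sym(S)$ on the leaves.
\end{itemize}
These are $O(D)$ numbers, each at most $D+2$. They determine the forest of $S$-states, the initial state, the transitions over $A_S$, and the action of $\Sym(S)$.

This in turn determines $T_L$. Let $\varphi$ be an isomorphism between the $S$-parts of two such automata that commutes with $\Sym(S)$. Since $m\geq2k+1$, an atom $a\in S$ lies in the support of an $S$-state $q$ exactly when the transposition $(a\ b)$ moves $q$ for more than $k$ atoms $b\in S$. So $\varphi$ preserves supports. A permutation sending one $S$-state to another agrees on the support of the first with an element of $\Sym(S)$. Hence $\pi q\mapsto\pi\varphi(q)$ is a well-defined equivariant bijection between all states. It respects parents, and it respects transitions because every orbit of pairs $(q,a)$ has a member supported by $S$.
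\end{proof}

\subsection{Consistency dimension}

\begin{proposition}\label{prop:cdim}
For $n\geq1$, the consistency dimension of $\Lom(n,k)$ is at most $3\binom{n+1}{2}(2k+p)!$.
\end{proposition}

\begin{proof}
Let $L$ be any concept outside $\Lom(n,k)$. Let $\mc T$ be the family of canonical automata of the languages in $\Lom(n,k)$, which is finite by Proposition~\ref{prop:ldim}.

\smallskip\noindent\textbf{Case 1:} There are lassos $w,w'$ with $L(w)\neq L(w')$ that no member of $\mc T$ distinguishes. Then no member agrees with $L$ on $\{w,w'\}$.

\smallskip\noindent\textbf{Case 2:} There are no such lassos. Then $L$ is a Boolean combination of the finitely many languages in $\Lom(n,k)$, so it is nominal $\omega$-regular and $T_L$ exists. If $T_L$ has dimension greater than $k$, apply Proposition~\ref{prop:dimension} and note that $k+1\leq(2k+p)!$. Otherwise $T_L$ has width greater than $n$, and Proposition~\ref{prop:width} applies.
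\end{proof}

\subsection{Learning bound}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:cf} and Propositions~\ref{prop:ldim} and~\ref{prop:cdim}, the query complexity is
\[
O\bigl(n^2(2k+p)!\,D\log(2D)\bigr),\qquad D=\ell n(2k+p+1)^{k+p}.
\]
For fixed $\ell$ and $p$, this is $(k+1)^{O(k)}\cdot O(n^3\log n)$. For $k=p=0$ we have $D=\ell n$, which gives the second bound.
\end{proof}

\subsection{Deterministic hypotheses with advice}

Let $\gamma\in\{0,1\}^\omega$ be the concatenation of all finite binary strings in length-lexicographic order. An \emph{automaton with advice $\gamma$} is a deterministic nominal parity automaton over $A\times\{0,1\}$ that reads $\gamma$ alongside its input. In \cite{clw}, the choices of a layered automaton are resolved at random. On lassos, the fixed string $\gamma$ can replace the random choices, including the choices of atoms.

\begin{proposition}\label{prop:advice}
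Let $A=\Sigma\times\N$ for a fixed finite $\Sigma$, and let $n\geq2$. Every $L\in\Lom(n,k)$ agrees on all lassos with an automaton with advice $\gamma$ that has dimension at most $2k$ and $n^{O(1)}(k+1)^{O(k)}$ orbits.
\end{proposition}

\begin{proof}
Adjoin a set $C$ of $2k+1$ new atoms, and regard $L$ and $T_L$ as defined over $\N\cup C$. The new automaton treats the elements of $C$ as constants. It stores a state $q$ of $T_L$, a list enumerating $\supp(q)\cap\N$, a queue of at most $k$ atoms, and a counter modulo a number $R$. Initially $q$ is the initial state. The priority is the layer of $q$.

On advice bit $0$, the automaton increments the counter. On bit $1$, it executes the command named by the counter and resets the counter to $0$. Command $0$ does nothing. Command $1$ appends the current input atom to the queue, of which the last $k$ entries are kept. The other commands replace $q$ by one of its children supported by $C$ and the stored atoms, and unused command numbers do nothing. These children can be numbered equivariantly, because the stored atoms are ordered. After this, on input letter $a$, the automaton replaces $q$ by $q'\cdot a$, where $q'$ is the ancestor of $q$ in the highest layer having a transition on $a$. The list is updated in order of first occurrence in the old list, the queue, and $a$.

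By Proposition~\ref{prop:ldim}, $T_L$ has at most $n(D+2)$ orbits. So both $R$ and the number of orbits of the new automaton can be bounded by $n^{O(1)}(k+1)^{O(k)}$. Suitable advice can execute any command at any sufficiently distant time, with only command $0$ executed before then: wrap the counter to $0$, wait with $1$'s, and count up with $0$'s.

Fix an input lasso $w$. After its prefix, the pairs consisting of a reachable memory state and a position in the period form a finite graph, with one outgoing edge for each advice bit. Treating the starting vertices one after another, we find a single bit string that leads from every vertex into a bottom strongly connected component and through all its vertices. This string occurs infinitely often in $\gamma$. So the run ends in a bottom component $B$, and the least priority visited infinitely often is the least layer $j$ occurring in $B$.

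From a vertex of $B$ in layer $j$, execute only command $0$. The stored state stays in layer $j$ and becomes periodic. We reach a state $q$ with remaining input $v^\omega$ and $q\cdot v=q$. Let $S=\supp(q)\cup\supp(v)\cup C$. Suppose that an $S$-child $c$ of $q$ survives all powers of $v$. Suitable advice loads the missing atoms of $c$ into the queue and then moves from $q$ to $c$ at the start of a copy of $v$. After that, no advice brings the automaton back to layer $j$, which is impossible in $B$.

Hence a power of $v$ kills all $S$-children of $q$. Let $u$ be an $S$-word leading to the root of $q$, as given by Lemma~\ref{lem:restrict}(a). The prefix of $w$ read so far leads to the same root. By Lemma~\ref{lem:local} and Remark~\ref{rem:loop}, $L(w)=L(uv^\omega)=\ev(j)$.
\end{proof}

Over these alphabets, the learner of Theorem~\ref{thm:upper} can therefore submit every hypothesis as a deterministic automaton with advice $\gamma$.

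\section{Conclusion}

The query complexity of deterministic nominal $\omega$-automata depends on the class from which hypotheses are drawn. Deterministic hypotheses of bounded dimension cost exponentially many queries, already for B\"uchi targets with one register. Canonical layered automata give proper learning with almost cubically many queries for each fixed alphabet and dimension.

The generic loops in our certificates depend on the whole concept class and may be very long, so our proof does not yield an efficient algorithm in the style of $L^*$. We also leave open the total order symmetry. There, permutations need not have finite order and lassos do not determine a language, so both the examples and the construction of canonical automata would have to change.

\end{document}
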